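# Limits of Nonlinear Probes under Gaussian Representation Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing $n$ hidden states in an $r$-dimensional representation leaves a group of orthogonal reparameterizations that can still change the predictions of a probe. For linear sign probes and isotropic Gaussian states, the worst-case disagreement follows a known beta law. We determine how far this law can be improved by allowing arbitrary measurable probes. Consider a binary probe that is fixed before calibration and whose label is independent of the norm of the state. We show that, in high dimension, it determines a subspace of bounded dimension with the following property. Whenever the probe has disagreement below chance level by a fixed margin, a linear probe from that subspace does almost as well. This fails with probability at most $e^{-Mr}$, for any prescribed constant $M$. Consequently, for every positive tolerance below chance level, linear probes attain the optimal calibration threshold and the optimal exponential rate of success below that threshold. They remain asymptotically optimal below chance level when the calibration states are selected from a Gaussian pool of size $O(r)$. For odd probes, we compute the exact minimax disagreement for all $r\ge3$ and $1\le n<r$.

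## 1 Introduction

A recurring question in representation analysis is whether probes should be linear or drawn from a richer class (Hewitt & Liang, 2019; Pimentel et al., 2020). Hidden-coordinate symmetries give one way to compare probe classes, because a prediction that changes under a reparameterization is not determined by the observations that it preserves.

Anonymous (2027) quantifies this ambiguity through finite representation calibration. An orthogonal transformation must fix $n$ hidden states and is otherwise chosen to change as many predictions as possible. For a linear sign probe, with independent standard Gaussian calibration and evaluation states in $\mathbb R^r$ and $0<n<r$, Theorem 5 and Corollary 6 of that paper give the worst-case disagreement

$$
\Delta=\frac2\pi\arcsin\eta,\qquad \eta^2\sim\mathrm{Beta}\Big(\frac{r-n}2,\frac n2\Big).\tag{1}
$$

This law is expensive. In high dimension, a disagreement of 5% requires about $0.994\,r$ calibration states. We ask whether another probe could need fewer states, or could at least succeed more often with the same number.

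Our main result reduces this question to linear probes. Outside an event of probability $e^{-Mr}$, the disagreement of any probe is bounded below in terms of its noise sensitivity and the position of the calibration span relative to boundedly many directions (Theorem 1). For binary labels independent of the norm, a linear probe along one of these directions is asymptotically at least as good, below chance level (Theorem 2). Because $M$ is arbitrary, the comparison applies to exponentially rare calibration sets. It yields the optimal success exponent (Theorem 3) and covers probe-dependent selection from a pool of $O(r)$ states (Corollary 1). For odd probes we also obtain an exact finite-dimensional answer: the minimax disagreement is the smaller of $1/2$ and the mean of Equation 1 (Theorem 4).

**Relation to prior theory.** The model and Equation 1 are due to Anonymous (2027), whose calibration results concern linear sign probes. Lee & Kondor (2026) derive a polynomial hierarchy of probes from compatibility with coordinate changes. Halfspaces and caps are extremal for noise stability (Borell, 1985; Baernstein & Taylor, 1976), with related spherical results by Feige & Schechtman (2002) and Mossel & Neeman (2015). These inequalities readily bound the *mean* disagreement up to $o(1)$, but a mean bound says little about rare calibration sets. Klartag & Regev (2011) prove concentration for the measure of a set on a random subspace, whereas we study its approximate invariance under the stabilizer of that subspace. Our treatment of low harmonic degrees borrows the idea of separating a few influential directions from a regular remainder (De & Servedio, 2014; De et al., 2017). The main additional ingredient is a bound on all high degrees that survives conditioning on an exponentially unlikely event (Lemma 2).

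The proofs appear in Appendices A–E.

## 2 Calibration of General Probes

We identify the support of the representation with $\mathbb R^r$, where $r\ge3$, and let $h\sim\mathcal N(0,I_r)$. For a subspace $S$, let $P_S$ be its orthogonal projection and put

$$
\mathcal K(S)=\{A\in O(r):Av=v\text{ for all }v\in S\},\qquad R_S=2P_S-I\in\mathcal K(S).
$$

For $0\le n\le r$, the span $S_n$ of $n$ independent standard Gaussian calibration states is a uniformly distributed $n$-dimensional subspace.

**Definition 1** (Probe and calibrated disagreement). *A probe is a measurable map $f$ from $\mathbb R^r$ to a finite label set. Its calibrated disagreement is*

$$
\Delta_f(S)=\max_{A\in\mathcal K(S)}\Pr\nolimits_h\{f(Ah)\ne f(h)\}.
$$

**Definition 2** (Prior). *A probe with labels $\{0,1\}$ has prior $p\in(0,1)$ if $\Pr\{f(h)=1\mid\|h\|\}=p$ almost surely.*

**Remark 1** (Scope of the probe class). *Probes are always fixed before calibration, since a probe chosen afterwards can depend only on $P_{S_n}h$. Some condition on the norm is also necessary, since every function of $\|h\|$ has zero disagreement. Definition 2 includes all scale-invariant binary probes with two classes of positive probability. It imposes no smoothness or complexity bound.*

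For a unit vector $w$, the *linear probe* of prior $p$ is $\mathbf 1\{w^\top h\ge b\|h\|\}$, with $b$ determined by $p$ and $r$. We denote its calibrated disagreement by $\Delta_{w,p}$. For $p=1/2$ it is the usual sign probe.

Let $b_p$ be the upper $p$-quantile of $\mathcal N(0,1)$. For standard jointly Gaussian scalars $X,Y$ with correlation $2c-1$, define

$$
\psi_p(c)=\Pr\big\{\mathbf 1\{X\ge b_p\}\ne\mathbf 1\{Y\ge b_p\}\big\},\qquad 0\le c\le1.
$$

This function is continuous and strictly decreasing, with $\psi_p(1)=0$. We call $\psi_p(1/2)=2p(1-p)$ the *chance level*.

Every $A\in\mathcal K(S)$ satisfies $w^\top Aw\ge2\|P_Sw\|^2-1$, with equality at $R_S$. Moreover, the linear probe differs from $\mathbf 1\{w^\top h\ge b_p\}$ with probability $o(1)$ as $r\to\infty$. Hence, uniformly in $S$ and $w$,

$$
\Delta_{w,p}(S)=\psi_p(\|P_Sw\|^2)+o(1).\tag{2}
$$

For $p=1/2$ there is no error term, and $\psi_{1/2}(c)=\frac2\pi\arcsin\sqrt{1-c}$.

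## 3 Reduction to Linear Probes

We first associate a sensitivity profile with each probe. For a unit vector $x$, let $F(x)$ be the function that sends a radius $s$ to the one-hot encoding of $f(sx)$. This is a unit vector in the Hilbert space $\mathcal H$ of vector-valued functions that are square-integrable under the law of $\|h\|$. Expand $F=\sum_{j\ge0}F_j$ in spherical harmonics, and put $a_j=\|F_j\|^2$. Then $\sum_ja_j=1$.

**Definition 3** (Sensitivity and capture). *For $1/2\le c<1$ and a nonzero subspace $V$, define*

$$
\nu_f(c)=1-\sum_{j\ge0}a_j(2c-1)^j,\qquad
\kappa_V(S)=\max_{w\in V,\ \|w\|=1}\|P_Sw\|^2 .
$$

Thus $\nu_f(c)$ is the probability that the label changes when the direction of $h$ is resampled from the Poisson kernel with parameter $2c-1$ and its norm is kept.

**Theorem 1** (Bounded-dimensional obstruction). *Fix $c\in[1/2,1)$, $\gamma\in(0,1)$ and $M>0$. There are $D$ and $r_0$, depending only on these constants, with the following property. For $r\ge r_0$, every probe $f$ on $\mathbb R^r$ has a nonzero subspace $V$ of dimension at most $D$ such that, for each $n\le(c-\gamma)r$,*

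$$
\Pr\big\{\kappa_V(S_n)\le c\ \text{ and }\ \Delta_f(S_n)<\nu_f(c)-\gamma\big\}\le e^{-Mr}.
$$

The theorem allows any number of labels and makes no assumption about the norm. Borell's inequality supplies a lower bound on the profile.

**Lemma 1** (Sensitivity bound). *Fix $c\in[1/2,1)$. If $f(h)$ is independent of $\|h\|$ and has class probabilities $p_1,\dots,p_q$, then*

$$
\nu_f(c)\ge\tfrac12\sum_i\psi_{p_i}(c)-o(1)
$$

*as $r\to\infty$, uniformly in $f$. In particular, $\nu_f(c)\ge\psi_p(c)-o(1)$ for probes of prior $p$.*

**Theorem 2** (Comparison on the same calibration set). *Fix $p,\gamma\in(0,1)$ and $M>0$. There are $D$ and $r_0$, depending only on these constants, with the following property. For $r\ge r_0$, every probe $f$ of prior $p$ has a nonzero subspace $V$ of dimension at most $D$ such that, for each $n\le r$, with probability at least $1-e^{-Mr}$,*

$$
\Delta_f(S_n)\ \ge\ \min\Big\{2p(1-p),\ \min_{w\in V,\ \|w\|=1}\Delta_{w,p}(S_n)\Big\}-\gamma.\tag{3}
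$$

The next two examples show that neither the chance-level term nor the exceptional event can be removed. Both use the fact that $\|h\|$ is atomless and independent of $x=h/\|h\|$. A deterministic function of the norm can therefore simulate any random vector independent of $x$.

**Example 1** (Chance level requires no calibration). *Choose a measurable $G$ such that $G(\|h\|)$ is a standard Gaussian tensor of even order $m$, and put $z(h)=\langle G(\|h\|),x^{\otimes m}\rangle$. Given $x$, the scores $z(h)$ and $z(Ah)$ are standard Gaussians with correlation $(x^\top Ax)^m\ge0$. Thus $\mathbf 1\{z\ge b_p\}$ has disagreement at most $2p(1-p)$ under every $A\in O(r)$.*

*The fraction of a sphere labelled $1$ has mean $p$, and its variance tends to zero as $m\to\infty$. Moving the threshold to the exact quantile on each sphere therefore changes a vanishing fraction of labels. For every $\gamma>0$, this gives a probe of prior $p$ with $\Delta_f(\{0\})\le2p(1-p)+\gamma$.*

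**Example 2** (Exceptional calibration sets exist). *Let $f(h)=\mathbf 1\{w(\|h\|)^\top h\ge0\}$, where $w(\|h\|)$ is uniform on the unit sphere of a fixed $\lfloor r/2\rfloor$-dimensional subspace $L_0$. Given $V$ of dimension at most $D$, take $S=L_0\cap V^\perp$. Then $\Delta_f(S)=O(\sqrt{D/r})$, whereas $\Delta_{w,1/2}(S)=1$ for every unit $w\in V$.*

## 4 The Optimal Calibration Law

For $0<\alpha<c<1$, put

$$
\mathcal I(\alpha,c)=\frac12\Big(\alpha\log\frac\alpha c+(1-\alpha)\log\frac{1-\alpha}{1-c}\Big).
$$

**Theorem 3** (Optimal threshold and exponent). *Fix $p\in(0,1)$ and $0<\epsilon<2p(1-p)$. Let $c\in(1/2,1)$ solve $\psi_p(c)=\epsilon$. Suppose that $r\to\infty$ and $n/r\to\alpha\in(0,1)$.*

*(i) If $\alpha>c$, linear probes satisfy $\Pr\{\Delta_{w,p}(S_n)\le\epsilon\}\to1$.*

*(ii) If $\alpha<c$, then*

$$
\lim_{r\to\infty}\frac1r\log\ \sup_{f\text{ of prior }p}\ \Pr\{\Delta_f(S_n)\le\epsilon\}=-\mathcal I(\alpha,c),\tag{4}
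$$

*and linear probes attain this exponent.*

For balanced labels, $c=\cos^2(\pi\epsilon/2)$. Below this threshold, no probe of prior $1/2$ improves the success probability in Equation 1 by more than a factor $e^{o(r)}$. Above chance level, Example 1 makes the supremum in Equation 4 equal to one.

Calibration states can also be chosen with the probe in mind. Given a pool of states, let $\Delta_f^*$ be the minimum of $\Delta_f$ over the spans of its $n$-element subsets. Define $\Delta^*_{w,p}$ in the same way.

**Corollary 1** (Selection from a pool). *Fix $p,\gamma\in(0,1)$ and $K\ge1$. Fix a probe $f$ of prior $p$ and a unit vector $w_0$, and then draw a pool of between $n$ and $Kr$ independent standard Gaussian states, where $n\le r$. With probability tending to one as $r\to\infty$, uniformly in $f$, $w_0$, $n$ and the pool size,*

$$
\Delta_f^*\ge\min\{2p(1-p),\ \Delta^*_{w_0,p}\}-\gamma .
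$$

## 5 An Exact Minimax Value for Odd Probes

A probe with labels $\{-1,1\}$ is *odd* if $f(-h)=-f(h)$ almost everywhere. The sign of a nonzero bias-free tanh network is an example. Let $\delta_{r,n}$ be the mean of $\Delta$ in Equation 1.

**Theorem 4** (Exact value). *For all $r\ge3$ and $1\le n<r$,*

$$
\inf_{f\text{ odd}}\mathbb E\,\Delta_f(S_n)=\inf_{f\text{ odd}}\ \max_{\dim S=n}\Delta_f(S)=\min\Big\{\frac12,\ \delta_{r,n}\Big\}.\tag{5}
$$

*The difference $1/2-\delta_{r,n}$ has the sign of $n-r/2$. If $n>r/2$, the odd probes that minimize the expectation are exactly those equal almost everywhere to $\operatorname{sign}(w(\|h\|)^\top h)$, with $w$ measurable and of unit length. One of them satisfies $\Delta_f(S)=\delta_{r,n}$ for every $n$-dimensional $S$.*

Above half the dimension, an odd nonlinear probe can therefore remove all fluctuation from the beta law, but it cannot lower the mean. Below half the dimension, it can bring the mean arbitrarily close to $1/2$ and no lower.

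## 6 Conclusion

For binary labels independent of the norm and tolerances below chance level, the asymptotic cost of Gaussian calibration is not a consequence of linearity. Arbitrary measurable probes have the same optimal threshold and success exponent as linear ones. For odd probes, the minimax value is known exactly. These results concern orthogonal transformations and isotropic Gaussian states, and we make no claim about pretrained features. The constants $D$ and $r_0$ come from a pigeonhole argument over scales and are very large. We do not determine the subexponential factor in Theorem 3.

## A Notation and cited results

Let $\sigma$ be the uniform probability measure on the unit sphere, and write $A\cdot F=F\circ A^{-1}$. This action is continuous and isometric on $L^2(\sigma;\mathcal H)$ and preserves harmonic degrees. By construction,

$$
1-\Delta_f(S)=\min_{A\in\mathcal K(S)}\langle F,A\cdot F\rangle.\tag{6}
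$$

In particular, the extremum is attained and is continuous in $S$ on each Grassmannian. For a subspace $N$, we let $O(N)$ act as the identity on $N^\perp$. We write $\Pi_NF$ for the Haar average of $Q\cdot F$ over $Q\in O(N)$.

We use the following standard facts.

**(F1) Spherical harmonics** (Dunkl & Xu, 2014). Degree-$j$ harmonics embed isometrically and equivariantly into symmetric tensors of order $j$. If a pair $(x,y)$ of unit vectors has an $O(r)$-invariant law, then

$$
\mathbb E\langle F(x),F(y)\rangle_{\mathcal H}=\sum_ja_j\,\mathbb E\Lambda_j(x^\top y).
$$

Here $\Lambda_j$ is the Gegenbauer polynomial of the sphere, normalized by $\Lambda_j(1)=1$. For fixed $j$, $\Lambda_j(t)\to t^j$ uniformly on $[-1,1]$ as $r\to\infty$.

**(F2) Gaussian chaos** (Janson, 1997; Dunkl & Xu, 2014). The Hermite chaos of degree $m$ is isometric to the symmetric tensors of order $m$. For an orthogonal projection $P$, conditional expectation given $Ph$ acts on it as $P^{\otimes m}$. For each $j$, the normalized Laguerre functions $e_l(s)\propto s^jL_l^{(j+r/2-1)}(s^2/2)$, $l\ge0$, form an orthonormal basis for the law of $\|h\|$. If $u$ is a spherical harmonic of degree $j$, then $e_l(\|h\|)\,u(h/\|h\|)$ lies in the chaos of degree $j+2l$.

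**(F3) Concentration** (Meckes, 2019, Theorem 5.17). If $W$ is Haar-distributed on $SO(d)$ and $\phi$ is $L$-Lipschitz in Frobenius norm, then

$$
\Pr\{\phi(W)\ge\mathbb E\phi(W)+t\}\le\exp\big(-(d-2)t^2/(24L^2)\big).
$$

**(F4) Borell's inequality** (Borell, 1985). Let $X,Y$ be standard jointly Gaussian vectors with cross-covariance $\rho I$, where $0\le\rho<1$. Among sets $\Omega$ of given Gaussian measure, halfspaces maximize $\Pr\{X\in\Omega,\ Y\in\Omega\}$.

**(F5) Spherical rearrangement** (Baernstein & Taylor, 1976). Let $\phi$ be bounded and nondecreasing on $[-1,1]$. Among sets $\Omega$ of given spherical measure, caps maximize $\iint_{\Omega\times\Omega}\phi(x^\top y)\,d\sigma\,d\sigma$.

## B High degrees under rare conditioning

**Lemma 2** (High-degree averaging). *For $\beta\in(0,1)$ and $M>0$, there are $B=B(\beta,M)$ and $r_0$ with the following property. Let $r\ge r_0$ and $\beta r\le k<r$. Let $N$ be a random $k$-dimensional subspace whose density with respect to the uniform law is at most $e^{Mr}$. If $F\in L^2(\sigma;\mathcal H)$ has only harmonic degrees greater than $J\ge1$, then*

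$$
\mathbb E\|\Pi_NF\|^2\le\frac BJ\,\|F\|^2 .
$$

*Proof.* Constants $C_i$ depend only on $\beta$ and $M$. Put $P=I-P_N$. We first bound the tensor moments of $P$ and then transfer the bound to the sphere.

**Tensor moments.** Let $q=\lceil4/\beta\rceil$, and take independent copies $N_1,\dots,N_q$ of $N$. Put

$$
P_i=I-P_{N_i},\qquad Z=1-\|P_q\cdots P_1\|_{\rm op}^2 .
$$

Suppose that $Z\le\delta^2$, where $0<\delta\le1/(q+1)$. Choose a unit vector $x_0$ that attains the operator norm, and set $x_i=P_ix_{i-1}$. Pythagoras gives $\sum_i\|x_i-x_{i-1}\|^2=Z$. Therefore

$$
\|P_{N_i}x_0\|=\|P_{N_i}(x_0-x_i)\|\le q\delta\qquad(1\le i\le q).
$$

Fix a $\delta$-net of the sphere with at most $(3/\delta)^r$ points. One of its points $y$ then satisfies $\|P_{N_i}y\|\le(q+1)\delta$ for every $i$.

For a uniform $N$ and a fixed unit vector $y$, we have $\Pr\{\|P_Ny\|\le s\}\le2^rs^k$. To see this, fix $N$ instead and note that the probability is the fraction of the unit ball $\mathbb B^r$ on which $\|P_Nx\|\le s\|x\|$. That set lies in $s\mathbb B^k\times\mathbb B^{r-k}$, and $\mathbb B^k\times\mathbb B^{r-k}\subseteq2\mathbb B^r$.

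Independence, the density bound and $q\beta\ge4$ now give

$$
\Pr\{Z\le\delta^2\}\le(3/\delta)^r\Big(2^re^{Mr}\big((q+1)\delta\big)^{\beta r}\Big)^q\le(C_1\delta^2)^r .
$$

Taking $C_1\ge(q+1)^2$ makes the last bound valid for all $\delta>0$. For $r\ge4q$ it follows that $\mathbb EZ^{-2q}\le C_2$. Since $\mathbb EP^{\otimes m}$ is symmetric,

$$
\|\mathbb EP^{\otimes m}\|_{\rm op}^q=\|\mathbb E(P_q\cdots P_1)^{\otimes m}\|_{\rm op}\le\mathbb Ee^{-mZ/2}\le C_3\,m^{-2q}\,\mathbb EZ^{-2q}.
$$

Consequently,

$$
\|\mathbb EP^{\otimes m}\|_{\rm op}\le C_4\,m^{-2}\qquad\text{for every }m\ge1.\tag{7}
$$

**Transfer to the sphere.** Fix $N$ and a scalar harmonic $u$ of degree $j\ge1$. Let $u_l(h)=e_l(\|h\|)u(h/\|h\|)$ as in (F2), so that $\|u_l\|=\|u\|$. We claim that

$$
\sum_{l\ge0}\big\|\mathbb E[u_l\mid Ph]\big\|^2=\int\frac{(\Pi_Nu)(x)^2}{\|P_Nx\|^2}\,d\sigma(x)\ \ge\ \|\Pi_Nu\|^2.\tag{8}
$$

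The integral is finite because $u$ is bounded and we may assume $k\ge3$.

Write $(\Pi_Nu)(x)=\varphi(Px)$. Let $\pi(s)$ be the density of $\|h\|$, and let $\pi(s\mid y)$ be its conditional density given $Ph=y$. Given $Ph$ and $\|h\|$, the state is uniform on its $O(N)$-orbit. Hence

$$
\mathbb E[u_l\mid Ph=y]=\int e_l(s)\,\varphi(y/s)\,\pi(s\mid y)\,ds .
$$

Apply Parseval's identity in $L^2(\pi)$ and average over $y$. The left side of Equation 8 becomes

$$
\mathbb E\left[\varphi\Big(\frac{Ph}{\|h\|}\Big)^2\,\frac{\pi(\|h\|\mid Ph)}{\pi(\|h\|)}\right]
=\int\varphi(Px)^2\int_0^\infty\pi(s\mid sPx)\,ds\,d\sigma(x),
$$

where we used the independence of the norm and the direction. If $\chi$ is the chi-squared density with $k$ degrees of freedom, then $\pi(s\mid y)=2s\,\chi(s^2-\|y\|^2)$. The inner integral is therefore

$$
\int_0^\infty2s\,\chi\big(s^2\|P_Nx\|^2\big)\,ds=\|P_Nx\|^{-2}.
$$

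This proves Equation 8. Finiteness of the result also justifies the use of Parseval's identity for almost every $y$.

Now average over $N$. By (F2) and Equation 7,

$$
\mathbb E\|\Pi_Nu\|^2\le C_4\sum_{l\ge0}(j+2l)^{-2}\|u\|^2\le\frac{2C_4}j\|u\|^2 .
$$

The operator $\Pi_N$ preserves degrees and acts coordinatewise in $\mathcal H$. Summing over degrees and coordinates proves the lemma. □

## C Proof of the bounded-dimensional obstruction

We prove Theorem 1. Put $\tau=\gamma/5$ and $\rho=2c-1$. All lower bounds on $r$, and all $o(1)$ terms, depend only on $c,\gamma,M$.

### C.1 Choice of scales and of the subspace

Set $J_0=1$. Given $J_i$, put $\beta_i=\tau^2(1-c)/(8J_i^2)$, and choose an integer $J_{i+1}>J_i$ with $B(\beta_i,M+1)/J_{i+1}<\tau^2$. Among the first $\lceil\tau^{-2}\rceil$ intervals $(J_i,J_{i+1}]$, one has total weight $\sum a_j\le\tau^2$. Call it $(J,J']$, and write $\beta$ for the corresponding $\beta_i$. These parameters belong to a finite list that does not depend on $f$. Splitting the degrees at $J$ and $J'$ gives

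$$
F=F_{\rm lo}+F_{\rm mid}+F_{\rm hi},\qquad\|F_{\rm mid}\|\le\tau .
$$

Let $T_j$ be the $\mathcal H$-valued symmetric tensor associated with $F_j$ by (F1). There is a positive semidefinite $r\times r$ matrix $\Sigma$ such that

$$
\operatorname{tr}(X\Sigma X^\top)=\sum_{j=1}^J\|(X\otimes I\otimes\cdots\otimes I)T_j\|^2\qquad\text{for every matrix }X.
$$

It is the sum of the Gram matrices of the first-index slices of the $T_j$, so $\operatorname{tr}\Sigma\le1$. For $Q\in O(r)$, telescope $Q^{\otimes j}-I$ over its $j$ factors. The symmetry of $T_j$ gives

$$
\|Q\cdot F_{\rm lo}-F_{\rm lo}\|^2\le J^2\operatorname{tr}\big((Q-I)\Sigma(Q-I)^\top\big).\tag{9}
$$

Let $D=\lceil200(M+1)J^2/\tau^2\rceil$, and let $V$ be spanned by $D$ leading eigenvectors of $\Sigma$. On $V^\perp$, the matrix $\Sigma$ has norm at most $1/D$.

### C.2 Removing the high degrees

Write $S=S_n$, so that $\dim S^\perp\ge(1-c)r$. Given $S$, choose $N\subseteq S^\perp$ uniformly with dimension $\lceil\beta r\rceil\le2\beta r$. The marginal law of $N$ is uniform. Define the event

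$$
\mathcal E=\big\{\mathbb E[\|\Pi_NF_{\rm hi}\|^2\mid S]>\tau^2\big\}.
$$

If $\Pr(\mathcal E)\ge e^{-(M+1)r}$, the law of $N$ conditioned on $\mathcal E$ has density at most $e^{(M+1)r}$. Lemma 2 and the choice of $J'$ would then give $\mathbb E[\|\Pi_NF_{\rm hi}\|^2\mid\mathcal E]<\tau^2$, a contradiction. Thus $\Pr(\mathcal E)<e^{-(M+1)r}$.

For $Q\in O(N)$, the right side of Equation 9 is at most $4J^2\operatorname{tr}(P_N\Sigma)$. Since $\mathbb E[P_N\mid S]\preceq\frac{2\beta}{1-c}I$, the conditional mean of this bound is at most $\tau^2$. Put $\overline F=\mathbb E[\Pi_NF\mid S]$. Outside $\mathcal E$, the estimates for the three ranges of degrees give

$$
\|\overline F-F_{\rm lo}\|\le3\tau .
$$

If $A\in\mathcal K(S)$ and $Q\in O(N)$, then $AQ\in\mathcal K(S)$. We may therefore average over $N$ and $Q$ in Equation 6. Outside $\mathcal E$, for every $A\in\mathcal K(S)$,

$$
1-\Delta_f(S)\le\langle F,A\cdot\overline F\rangle\le\langle F_{\rm lo},A\cdot F_{\rm lo}\rangle+3\tau.\tag{10}
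$$

### C.3 Completing the calibration span

Let $n'=\lfloor cr\rfloor$. For large $r$ we have $n+D<n'\le r-D$. Call an $n'$-dimensional subspace $S'$ *regular* if $\|P_{S'}v\|^2=c\|v\|^2$ for every $v\in V$. We claim that every $n$-dimensional $S$ with $\kappa_V(S)\le c$ lies in a regular subspace.

Let $G=P_VP_S|_V$, so that $G\preceq cI$. Choose linear isometries $\iota_1,\iota_2:V\to S^\perp$ with orthogonal ranges. The two maps

$$
\iota_1(cI-G)^{1/2}+\sqrt{1-c}\;\iota_2\qquad\text{and}\qquad P_{S^\perp}|_V
$$

have the same Gram operator $I-G$. After composing both isometries with an orthogonal map of $S^\perp$, we may assume that the two maps are equal. Take an $n'$-dimensional $S'$ that contains $S\oplus\iota_1V$ and is orthogonal to $\iota_2V$. Then $P_{S'^\perp}v=\sqrt{1-c}\,\iota_2v$ for $v\in V$, which proves the claim.

### C.4 The low degrees on regular subspaces

For an $n'$-dimensional subspace $U$, put $g(U)=\langle F_{\rm lo},R_U\cdot F_{\rm lo}\rangle$, so that $|g|\le1$. For $W,W'\in O(r)$, Equation 9 gives

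$$
|g(WU)-g(W'U)|\le2\|(W'W^{-1})\cdot F_{\rm lo}-F_{\rm lo}\|\le2J\|W-W'\|_{\rm op}.\tag{11}
$$

For $W,W'\in O(V^\perp)$, the bound on $\Sigma|_{V^\perp}$ also gives

$$
|g(WU)-g(W'U)|\le2JD^{-1/2}\|W-W'\|_F.\tag{12}
$$

Let $\bar g(U)$ be the Haar average of $g(WU)$ over $W\in O(V^\perp)$. We show that every regular $S'$ satisfies

$$
\bar g(S')=\sum_{j\le J}a_j\rho^j+o(1).\tag{13}
$$

Let $U$ be uniform of dimension $n'$, and put $G_U=P_VP_U|_V$. For each unit vector $v$, the beta variable $\|P_Uv\|^2$ tends to $c$ in probability. Since $D$ is bounded, $G_U\to cI$ in probability. Take polar decompositions

$$
P_U|_V=\jmath_1G_U^{1/2},\qquad P_{U^\perp}|_V=\jmath_2(I-G_U)^{1/2},
$$

where $\jmath_1:V\to U$ and $\jmath_2:V\to U^\perp$ are isometries. The corresponding maps for $S'$ are $\sqrt c\,\jmath_1'$ and $\sqrt{1-c}\,\jmath_2'$. Choose $W_0\in O(r)$ with $W_0U=S'$ and $W_0\jmath_i=\jmath_i'$ for $i=1,2$. Then

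$$
\|(W_0-I)|_V\|_{\rm op}\le\|G_U^{1/2}-\sqrt c\,I\|_{\rm op}+\|(I-G_U)^{1/2}-\sqrt{1-c}\,I\|_{\rm op},
$$

which tends to zero in probability. The same bound holds for $W_0^\top$. Thus $W_0$ is $o(1)$-close in operator norm to $I_V\oplus(P_{V^\perp}W_0|_{V^\perp})$. It is therefore also $o(1)$-close to the polar factor $W_1\in O(V^\perp)$ of that matrix.

By Equation 11, $\bar g(S')=\bar g(W_0U)$ differs from $\bar g(W_1U)=\bar g(U)$ by a quantity that tends to zero in probability. Taking expectations gives $\bar g(S')=\mathbb Eg(U)+o(1)$. For an independent uniform unit vector $x$, the pair $(x,R_Ux)$ has an invariant law, and $x^\top R_Ux\to\rho$ in probability. Fact (F1) now proves Equation 13.

### C.5 Concentration

Realize $S_n$ as $WS^0$, where $S^0$ is uniform of dimension $n$ and $W$ is an independent Haar element of $SO(V^\perp)$. Then $\kappa_V(S_n)=\kappa_V(S^0)$. Condition on an $S^0$ with $\kappa_V(S^0)\le c$, and choose a regular $S'\supseteq S^0$.

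Because $n'>D$, the intersection $S'\cap V^\perp$ is nonzero. The reflection in one of its vectors belongs to $O(V^\perp)$, has determinant $-1$ and preserves $S'$. Hence $\mathbb Eg(WS')=\bar g(S')$. By (F3) and Equation 12, for $r\ge2(D+2)$,

$$
\Pr\{g(WS')>\bar g(S')+\tau\}\le\exp\Big(-\frac{(r-D-2)\tau^2D}{96J^2}\Big)\le e^{-(M+1)r}.
$$

Outside this event, Equation 13 and $\rho\ge0$ give $g(WS')\le1-\nu_f(c)+2\tau$ for large $r$. Since $WS'\supseteq S_n$, the reflection $R_{WS'}$ belongs to $\mathcal K(S_n)$. Integrating over $S^0$ yields

$$
\Pr\Big\{\kappa_V(S_n)\le c,\ \min_{A\in\mathcal K(S_n)}\langle F_{\rm lo},A\cdot F_{\rm lo}\rangle>1-\nu_f(c)+2\tau\Big\}\le e^{-(M+1)r}.
$$

Combining this with Equation 10, the event in Theorem 1 has probability at most $2e^{-(M+1)r}\le e^{-Mr}$. □

## D Proofs of the comparison results

### D.1 Sensitivity bound

*Proof of Lemma 1.* Let $X,Y$ be as in (F4) with $\rho=2c-1$, and let $x,y$ be their directions. For almost every $s$, the cone $\{z:f(sz/\|z\|)=i\}$ has Gaussian measure $p_i$. Apply (F4) to these cones, sum over $i$ and average over $s$. By (F1),

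$$
\sum_ja_j\mu_j\le1-\tfrac12\sum_i\psi_{p_i}(c),\qquad\mu_j=\mathbb E\Lambda_j(x^\top y).
$$

Each $\mu_j$ is nonnegative, because it equals $\mathbb E\,u(x)u(y)$ for a normalized degree-$j$ harmonic $u$, and the Gaussian noise operator is positive semidefinite. Also $x^\top y\to\rho$ in probability, so $\mu_j\to\rho^j$ for each $j$. For every $J$,

$$
\sum_ja_j\rho^j\le\sum_ja_j\mu_j+\max_{j\le J}|\mu_j-\rho^j|+\rho^{J+1}.
$$

Let $r\to\infty$ and then $J\to\infty$. The binary case follows from $\psi_p=\psi_{1-p}$. □

### D.2 Comparison on the same calibration set

*Proof of Theorem 2.* Choose $0<\lambda\le\gamma/4$ such that $1/(2\lambda)$ is an integer and $\psi_p$ varies by at most $\gamma/4$ on intervals of length $3\lambda$. Apply Theorem 1, with tolerance $\lambda$ and constant $M+1$, at each grid point $c\in\{1/2,\ 1/2+\lambda,\dots,1-\lambda\}$. Let $V$ contain all the resulting subspaces. Enlarging $V$ only shrinks the exceptional events.

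For a fixed $n$-dimensional $S$, the function $W\mapsto\operatorname{tr}(P_{WS}P_V)/\dim V$ on $SO(r)$ has mean $n/r$. Its Lipschitz constant is at most $2/\sqrt{\dim V}$, and it is bounded above by $\kappa_V(WS)$. By (F3), we may enlarge $V$ to a bounded dimension for which

$$
\kappa_V(S_n)\ge n/r-\lambda
$$

except with probability $e^{-(M+1)r}$. For large $r$, the union of all exceptional events has probability at most $e^{-Mr}$. We work outside this union.

Put $c_*=\max\{1/2,\kappa_V(S_n)\}$. By Equation 2, the minimum in Equation 3 is $\psi_p(c_*)+o(1)$. If $c_*\ge1-3\lambda$, then $\psi_p(c_*)\le\gamma/4$, and Equation 3 is immediate. Otherwise, choose a grid point $c\in[c_*+2\lambda,\ c_*+3\lambda]$. Then $n\le(c-\lambda)r$ and $\kappa_V(S_n)\le c$. Theorem 1 and Lemma 1 give

$$
\Delta_f(S_n)\ge\psi_p(c)-\lambda-o(1)\ge\psi_p(c_*)-\gamma/2-o(1),
$$

which proves Equation 3 for large $r$. □

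### D.3 Optimal threshold and exponent

*Proof of Theorem 3.* For a fixed unit vector $w$, the variable $\|P_{S_n}w\|^2$ has law $\mathrm{Beta}(n/2,(r-n)/2)$. It converges to $\alpha$ in probability, so Equation 2 proves (i). Stirling's formula applied to its density gives

$$
\frac1r\log\Pr\{\|P_{S_n}w\|^2\ge t\}\to-\mathcal I(\alpha,t)\qquad(\alpha<t<1).\tag{14}
$$

For $t>c$ and large $r$, the event in Equation 14 implies $\Delta_{w,p}(S_n)\le\epsilon$. Letting $t\downarrow c$ shows that linear probes achieve the exponent in (ii).

For the upper bound, fix $c'$ with $\max\{\alpha,1/2\}<c'<c$. Choose $\gamma>0$ with $\psi_p(c')-2\gamma>\epsilon$ and $c'-2\gamma>\alpha$, and choose $M>\mathcal I(\alpha,c)$. Apply Theorem 1 and Lemma 1 at $c'$. For large $r$, every probe of prior $p$ satisfies

$$
\Pr\{\Delta_f(S_n)\le\epsilon\}\le e^{-Mr}+\Pr\{\kappa_V(S_n)>c'\}.
$$

A $\gamma$-net of the unit sphere of $V$ bounds the last probability by

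$$
(3/\gamma)^D\,\Pr\{\|P_{S_n}w\|^2\ge c'-2\gamma\}.
$$

This bound does not depend on $f$. Apply Equation 14, and then let $\gamma\downarrow0$ and $c'\uparrow c$. □

### D.4 Selection from a pool

*Proof of Corollary 1.* There are at most $2^{Kr}$ candidate spans, and each is uniformly distributed. Apply Theorem 2 with tolerance $\gamma/2$ and $M=K+1$. With probability $1-o(1)$, its conclusion holds for all candidates at once. Let $d(w)$ be the maximum of $\|P_Sw\|$ over the candidates. By Equation 2,

$$
\Delta_f^*\ge\min\Big\{2p(1-p),\ \min_{w\in V,\ \|w\|=1}\psi_p\big(d(w)^2\big)\Big\}-\frac\gamma2-o(1),
$$

while $\Delta^*_{w_0,p}=\psi_p(d(w_0)^2)+o(1)$.

The function $d$ is $1$-Lipschitz. By rotational invariance of the pool, we may replace $d(\cdot)$ with $d(W\cdot)$, where $W$ is an independent Haar element of $SO(r)$. Given the pool, the mean of $d(Ww)$ is the same for all unit vectors $w$. Apply (F3) at $w_0$ and at the points of a fixed, arbitrarily fine net of the unit sphere of $V$. It follows that $\max_{w\in V,\ \|w\|=1}|d(w)-d(w_0)|\to0$ in probability, uniformly in the stated parameters. Uniform continuity of $\psi_p$ completes the proof. □

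## E Proof of the exact minimax value

*Proof of Theorem 4.* Put $k=r-n$. Let $x$ be a uniform unit vector independent of $S_n$, and put $y=R_{S_n}x$. The pair $(x,y)$ has an $O(r)$-invariant law. Its inner product $t=2\|P_{S_n}x\|^2-1$ has density proportional to $(1-t)^{k/2-1}(1+t)^{n/2-1}$. For two independent uniform vectors, the corresponding density is proportional to $(1-t^2)^{(r-3)/2}$. Hence $(x,y)$ has density $\omega(x^\top y)$ with respect to $\sigma\otimes\sigma$, where

$$
\omega(t)=C\,(1-t)^{-(n-1)/2}(1+t)^{-(k-1)/2}=\sum_{m\ge0}\omega_mt^m,\qquad C>0 .
$$

If $n\ge k$, the factorization

$$
\omega(t)=C\,(1-t^2)^{-(k-1)/2}(1-t)^{-(n-k)/2}
$$

shows that every $\omega_m$ is nonnegative. If $n\le k$, the same argument applied to $\omega(-t)$ shows that $\omega_m\le0$ for odd $m$. In both cases $\omega_1=C(n-k)/2$. Also $\sum_m|\omega_mt^m|\le\omega(t)+\omega(-t)$, which justifies termwise integration.

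**Lower bound.** Let $u$ be an odd $\{-1,1\}$-valued function on the sphere. The even terms vanish, so

$$
\mathbb E\,u(x)u(y)=\sum_{m\text{ odd}}\omega_mH_m(u),\qquad
H_m(u)=\iint(x^\top y)^mu(x)u(y)\,d\sigma\,d\sigma=\Big\|\int u(x)\,x^{\otimes m}d\sigma\Big\|^2.\tag{15}
$$

For a linear sign function, this sum equals $1-2\delta_{r,n}$, and $H_1(u)>0$. Thus $1/2-\delta_{r,n}$ has the sign of $n-k$.

If $n\le k$, the sum in Equation 15 is nonpositive for every $u$. If $n\ge k$, apply (F5) to the set $\{u=1\}$, which has measure $1/2$, with $\phi(t)=t^m$ for each odd $m$. Linear sign functions maximize every $H_m$, so the sum is at most $1-2\delta_{r,n}$.

Apply these bounds to $u(x)=f(sx)$ and average over the radius $s$. Since $R_{S_n}\in\mathcal K(S_n)$,

$$
\mathbb E\,\Delta_f(S_n)\ge\Pr\{f(R_{S_n}h)\ne f(h)\}\ge\min\{1/2,\ \delta_{r,n}\}.
$$

**Equality.** If $n>k$, then $\omega_1>0$, so equality forces $H_1(u)$ to be maximal at almost every radius. Let $w$ be the direction of $\int u(x)\,x\,d\sigma$. Then

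$$
H_1(u)^{1/2}=\int u(x)\,w^\top x\,d\sigma\le\int|w^\top x|\,d\sigma,
$$

with equality only if $u(x)=\operatorname{sign}(w^\top x)$ almost everywhere. Conversely, suppose that $f(h)=\operatorname{sign}(w(\|h\|)^\top h)$. The reflection $R_S$ maximizes disagreement at all radii simultaneously, so $\mathbb E\Delta_f(S_n)=\delta_{r,n}$.

**Construction.** Let $m$ be odd, and let $G(\|h\|)$ be a standard Gaussian tensor of order $m$, as in Example 1. Define the odd probe

$$
f_m(h)=\operatorname{sign}\langle G(\|h\|),h^{\otimes m}\rangle .
$$

Given the direction $x$ of $h$, the normalized scores at $h$ and $Ah$ are standard Gaussians with correlation $(x^\top Ax)^m$. The disagreement under $A$ is therefore $\frac1\pi\mathbb E\arccos\big((x^\top Ax)^m\big)$. For $A\in\mathcal K(S)$, we have $x^\top Ax\ge x^\top R_Sx$ at every $x$. Hence, for every $n$-dimensional $S$,

$$
\Delta_{f_m}(S)=\frac1\pi\,\mathbb E\arccos(t^m).
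$$

This value is $\delta_{r,n}$ for $m=1$. It tends to $1/2$ as $m\to\infty$, because $|t|<1$ almost surely. Both infima in Equation 5 therefore equal the lower bound. □
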